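# The Limits of Sampling in LLM Alignment: From Chance-Level Rankings to Three Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy learned from pairwise preferences depends on how the compared responses are sampled. Chen, He, Jordan and Yao recently showed that a sampler tailored to the preferences lets Identity Preference Optimization (IPO) rank a Condorcet winner, or the Smith set, first. We determine how much more of the ranking sampling can recover, for both IPO and Direct Preference Optimization (DPO). For transitive preferences on $K$ responses, the best sampler misorders exactly $\lfloor (K-2)^2/4\rfloor$ pairs in the worst case, which is asymptotically no better than a random ranking. The hard instances are Bradley–Terry models with response-dependent label noise, and iterative training does not help on them. When all margins are at least $\gamma$, the worst-case advantage over chance is $\gamma^{\Theta(1)}$. We then consider data pooled from several samplers. Two samplers can still be forced to misorder a constant fraction of the pairs, while three always recover the entire ranking, however large $K$ is.

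## 1 Introduction

Large language models are commonly aligned by sampling pairs of responses, asking annotators to compare them, and fitting a policy to the answers with a loss such as IPO (Azar et al., 2024) or DPO (Rafailov et al., 2023). If the pairwise majorities agree with a single ranking, one would like the fitted policy to follow that ranking.

Whether it does depends on the sampler. Chen et al. (2026) show that no fixed sampler guarantees even that the best response comes first, whereas a sampler chosen with knowledge of the preferences does (their Proposition 4 and Theorem 5). They also state that on some transitive instance no sampler preserves the whole order (Proposition 6). That statement concerns a single misordered pair. It leaves open whether a good sampler always recovers most of the ranking, and what it would take to recover all of it.

We first study a single sampler (Section 3). A simple strategy is to compare almost every response with the median one. This separates the better half from the worse half and guarantees nothing inside either half. We prove that this strategy is exactly optimal in the worst case, for every $K$. The lower bound holds for every finite schedule of samplers, including the iterative dynamics of Chen et al. A second construction shows that the obstruction persists when the margins are bounded below independently of $K$.

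We then turn to datasets that combine several samplers (Section 4). Using $K-1$ samplers, one for each pair of neighbors in the ranking, trivially preserves the order. We show that three are enough for every $K$, and that two are not. Three samplers can in fact enforce any partial order contained in the majority relation, even when the preferences have cycles.

### 1.1 Related work

**Social choice properties of alignment methods.** Failures of majority consistency for reward fitting were shown by Noothigattu et al. (2020) and Ge et al. (2024). Related inconsistency results for ranking are due to Duchi et al. (2010) and Rajkumar and Agarwal (2014). Xiao et al. (2025) restore consistency by changing the objective, and Holliday et al. (2026) study further axioms for DPO. A counterexample in this literature may choose an unfavorable comparison distribution. Ours must defeat all the permitted distributions at once.

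The only earlier statement of this kind that we know is Proposition 6 of Chen et al. (2026). The $4\times4$ matrix printed in its proof does not witness it: for that matrix, $\mu=(1,5,1,1)/8$ gives $P\mu=(44,36,17,15)/64$, which is correctly ordered. The case $K=4$ of our Theorem 2 confirms their statement.

**Sampling effects in preference optimization.** Bradley–Terry fitting ranks responses by Borda score (Anderson et al., 2009; Siththaranjan et al., 2024), and we use this fact. Gölz et al. (2025) show that correlated sampling of pairs can make the welfare distortion of DPO unbounded. Pukdee et al. (2026) and Han et al. (2026) study how the choice of pairs affects learning. We ask how much correlation a designer needs to obtain the majority order with unlimited data.

**Techniques.** Ranking against a pivot is the basic step of QuickSort-type aggregation (Ailon et al., 2008). Our three-sampler design uses an analogue of a maximal lottery (Fishburn, 1984) over *pairs* of responses. It was suggested by the minimax argument that Chen et al. use for the Smith set. We read the optimality conditions as conservation of a residual flow, as in Jiang et al. (2011).

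## 2 Preliminaries

We use the tabular population model of Chen et al., with one prompt and responses $[K]$, $K\ge2$. The simplex is $\Delta_K$, its interior is $\Delta_K^\circ$, and $\sigma$ is the sigmoid. For a matrix, $\|\cdot\|$ denotes the largest absolute entry.

- A *preference matrix* $P$ has entries in $(0,1)$ with $P_{ij}+P_{ji}=1$. We write $A_{ij}=P_{ij}-\frac12$, so $A$ is skew-symmetric. We call $P$ *strictly transitive* if, after relabeling, $A_{ij}>0$ for all $i<j$. Its *margin* is $\min_{i<j}A_{ij}$.
- A *design* is a symmetric nonnegative matrix $W$ whose positive entries form a connected graph on $[K]$. The pair $(i,j)$ is compared with probability proportional to $W_{ij}$. A *sampler* $\mu\in\Delta_K^\circ$ gives the design $\mu\mu^\top$.
- The *scores* of a policy $\pi$ are $\theta=\beta^{-1}\log(\pi/\pi_{\rm ref})$, up to an additive constant, where $\beta>0$. For a uniform reference policy they rank the responses as $\pi$ does.

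For strictly transitive $P$, a pair $i<j$ is *correct* if $\theta_i>\theta_j$ and *inverted* if $\theta_i<\theta_j$. Our positive results count correct pairs and our negative results count inverted pairs, so tie-breaking plays no role.

### 2.1 IPO and DPO under a general design

The IPO loss is $\sum_{i,j}W_{ij}P_{ij}(\theta_i-\theta_j-\frac12)^2$, and the DPO loss is $-\sum_{i,j}W_{ij}P_{ij}\log\sigma(\theta_i-\theta_j)$. Up to a positive factor and an additive constant, both equal

$$L_W(\theta)=\frac12\sum_{i,j}W_{ij}\big[\Psi(\theta_i-\theta_j)-A_{ij}(\theta_i-\theta_j)\big].$$

Here $\Psi(z)=z^2/2$ for IPO and $\Psi(z)=\log\cosh(z/2)$ for DPO. In both cases $\psi=\Psi'$ is odd and strictly increasing. Define the skew-symmetric *residual* $R_{ij}(\theta)=A_{ij}-\psi(\theta_i-\theta_j)$. The minimizers are characterized by

$$-\partial_iL_W(\theta)=\sum_jW_{ij}R_{ij}(\theta)=0\qquad\text{for all }i.\tag{1}$$

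For IPO these definitions make sense for any skew-symmetric $A$. We call $\theta$ *centered* if $\sum_i\theta_i=0$. The following facts are proved in Appendix A.

**Lemma 1.**

(a) *For each design $W$, the loss $L_W$ has a unique centered minimizer, called the solution. For fixed $A$, the solution is a bounded continuous function of $W$.*

(b) *For each $\mu\in\Delta_K$, there is a unique centered $\theta(\mu)$ with $R(\theta(\mu))\mu=0$. It is continuous in $\mu$ and ranks the responses exactly as $A\mu$ does. For $\mu\in\Delta_K^\circ$ it is the solution under $\mu\mu^\top$. For IPO it equals $A\mu$ up to a constant.*

(c) *Fix a skew-symmetric $A$ and $\eta>0$. For all sufficiently small $\kappa>0$ and every design $W$, the DPO solution for $\kappa A$, divided by $4\kappa$, is the IPO solution under $W$ for some skew-symmetric $A'$ with $\|A'-A\|\le\eta$.*

All theorems below hold for both IPO and DPO.

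## 3 One Sampler Cannot Beat a Pivot

In this section both responses in a comparison are drawn independently from one sampler, which may depend arbitrarily on $P$.

### 3.1 The exact worst case

Our hard instances have a simple interpretation. Annotators follow a Bradley–Terry model with rewards $u_1>\dots>u_K$, but can assess response $i$ only with probability $d_i$, independently across responses. An annotator who cannot assess both responses tosses a coin. This gives the strictly transitive matrix

$$P_{ij}=\tfrac12+d_id_j\big(\sigma(u_i-u_j)-\tfrac12\big).\tag{2}$$

**Theorem 2.** *Let $m_K=\lfloor(K-2)^2/4\rfloor$.*

(i) *For every strictly transitive $P$, some sampler makes all but at most $m_K$ pairs correct.*

(ii) *For all $u_1>\dots>u_K$, there is $d\in(0,1]^K$ such that, under (2), every sampler inverts at least $m_K$ pairs. More generally, $\sum_tw_t\theta(\mu_t)$ has at least $m_K$ inversions for every nonempty finite family of samplers $\mu_t$ and weights $w_t>0$.*

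Since $m_K/\binom K2\to\frac12$, the best sampler on these instances is asymptotically as accurate as a random permutation. Without the label noise, every sampler would give the correct order.

The construction makes the responses near the median the easiest to assess. With at most one exception, each response then has a Borda score $(A\mu)_i$ of larger absolute value than all responses farther from the median. It is therefore placed above all of them or below all of them. Either way, half of these comparisons are wrong.

Part (ii) also covers iterative alignment. The mixed reference/sampling dynamics of Chen et al. are

$$\pi_{t+1}\propto\pi_t^{\alpha}\,\pi_{\rm ref}^{1-\alpha}\,e^{\beta\theta(\mu_t)},\qquad\alpha\in[0,1].$$

Starting from $\pi_1=\pi_{\rm ref}$, the scores of $\pi_{t+1}$ are $\sum_{s\le t}\alpha^{t-s}\theta(\mu_s)$. Hence every trained iterate has at least $m_K$ inversions, for all $\alpha$ and $\beta$ and every rule for choosing the samplers.

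### 3.2 A fixed margin buys only a polynomial advantage

The margins in Theorem 2 shrink rapidly with $K$. The next result shows what changes when the margin is fixed.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for every $\gamma\in(0,\frac12)$.*

(i) *For every strictly transitive $P$ with margin at least $\gamma$, some sampler makes a fraction at least $\frac12+\frac23\gamma^2-C/K$ of the pairs correct.*

(ii) *For all sufficiently large $K$, there is a strictly transitive $P$ with margin at least $\gamma$ on which every sampler inverts a fraction at least $\frac12-C\gamma^c$ of the pairs.*

Part (i) mixes two pivots. For part (ii), we group the responses into nested shells around the median. The shells grow geometrically, so logarithmically many scales of preference strength suffice. The exponent $c$ is small, and we have not tried to optimize it.

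## 4 Three Samplers Are Necessary and Sufficient

We now allow one fit to use data from several sources. Pooling comparisons from samplers $\mu_1,\dots,\mu_r$ gives a design $\sum_sw_s\mu_s\mu_s^\top$ with $w_s>0$. This differs from sampling from the mixture $\sum_sw_s\mu_s$, because both responses in a comparison come from the same source.

### 4.1 Two samplers can fail

Two samplers $\mu,\nu$ can be pooled, or their responses can be compared with each other. Any combination of $\mu\mu^\top$, $\nu\nu^\top$ and $\mu\nu^\top+\nu\mu^\top$ has rank at most two. We rule out all such designs.

**Theorem 4.** *For every $K\ge4800$, there is a strictly transitive $P$ on which every design of rank at most two inverts at least $\lfloor K/4800\rfloor^2$ pairs.*

A rank-two design confines each score to an interval whose endpoints are determined by the two samplers. We plant many near-ties that can be resolved only if these intervals are wide. A cyclic perturbation of the margins then forces one sampler's endpoint to lie strictly above the other's for every response. This is impossible for a connected design.

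### 4.2 Three samplers always succeed

**Theorem 5.** *Let $P$ be any preference matrix. Let $\rhd$ be a strict partial order on $[K]$ such that $P_{jk}>\frac12$ whenever $j\rhd k$. Then there is a design pooled from three samplers whose solution satisfies $\theta_j>\theta_k$ whenever $j\rhd k$.*

For strictly transitive $P$, this recovers the entire ranking. Together with Theorem 4, it shows that three is the smallest number of samplers that does so on every instance.

The theorem also strengthens the Smith-set guarantee. A set is *dominant* if each of its members beats each nonmember by a strict majority. Dominant sets are nested, so "some dominant set contains $j$ but not $k$" is a strict partial order. Three samplers therefore place *every* dominant set above its complement simultaneously. Theorem 5 of Chen et al. does this with one sampler for the smallest dominant set.

The first two samplers come from an equilibrium over pairs $(j,k)$ with $j\rhd k$ or $j=k$. They are close to its two marginals, whose solutions enclose a correctly ordered score vector from above and below. The third sampler concentrates on a single pair and fixes the offset between the first two.

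## 5 Conclusions

Instance-dependent sampling can put the best response first, but in the worst case it orders no more pairs than one pivot does. Changing the sampler between rounds does not improve this. Pooling three samplers in one fit removes the obstruction, and pooling two does not.

Our positive results assume that $P$ is known and concern population solutions. We leave open the sample cost of learning a three-sampler design, the exact exponent in Theorem 3, and the exact worst-case accuracy of two samplers.

## Appendix A. Proof of Lemma 1

(a) Each function $z\mapsto\Psi(z)-A_{ij}z$ is strictly convex and tends to infinity as $|z|\to\infty$. For DPO this uses $|A_{ij}|<\frac12$. Connectedness gives existence and uniqueness.

Let $\rho=\psi^{-1}(\|A\|)$. Suppose two consecutive values of the sorted solution differ by more than $\rho$, and let $U$ be the set of responses above the gap. Summing (1) over $U$ gives $\sum_{i\in U,j\notin U}W_{ij}R_{ij}=0$. All these residuals are negative and some weight is positive, a contradiction. So the solution has range at most $(K-1)\rho$. Boundedness, uniqueness and passage to the limit in (1) give continuity.

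(b) Apply (a) to $\mu\mu^\top$ on the support of $\mu$. This determines the scores on the support up to a constant. The equation for any $i\in[K]$ reads

$$G(\theta_i)=(A\mu)_i,\qquad G(z)=\sum_j\mu_j\psi(z-\theta_j).$$

The function $G$ is strictly increasing and has the same range as $\psi$. This determines the remaining scores and proves the ranking claim. Each remaining score lies within $\rho$ of the interval spanned by the scores on the support. Hence $\theta(\mu)$ is bounded, and continuity follows as in (a). For IPO, $G(z)=z-\mu^\top\theta$.

(c) Let $\theta$ be the DPO solution for $\kappa A$, and put $z_{ij}=\theta_i-\theta_j$. By the bound in (a), $z_{ij}=O(\kappa)$ uniformly in $W$. Define

$$A'_{ij}=A_{ij}+\big(z_{ij}/4-\psi(z_{ij})\big)/\kappa.$$

This matrix is skew-symmetric. Since $\psi(z)=z/4+O(z^3)$, we have $\|A'-A\|=O(\kappa^2)$. Finally, $A'_{ij}-z_{ij}/(4\kappa)=(\kappa A_{ij}-\psi(z_{ij}))/\kappa$, so $\theta/(4\kappa)$ solves the IPO equations (1) for $A'$. ∎

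## Appendix B. Omitted Proofs in Section 3

By Lemma 1(b), the ranking under one sampler is that of $f=A\mu$. Correct pairs remain correct under small perturbations of $\mu$, so for the positive results we may use any $\mu\in\Delta_K$.

### B.1 Proof of Theorem 2

(i) Put all mass on $p=\lceil K/2\rceil$. Then $f_i>0$ for $i<p$, $f_p=0$, and $f_i<0$ for $i>p$. At most $\binom{p-1}2+\binom{K-p}2=m_K$ pairs fail to be correct.

(ii) Let $B_{ij}=\sigma(u_i-u_j)-\frac12$ and

$$\eta=\min_{i<K,\ j\in[K]}(B_{ij}-B_{i+1,j})\in(0,1).$$

List the responses as $i_1,\dots,i_K$, where each $i_t$ is a median of those not yet listed. Among the $K-t$ responses listed after $i_t$, at least $\lfloor(K-t)/2\rfloor$ are better than $i_t$, and at least that many are worse. Set $d_{i_t}=(\eta/2)^t$ and $A_{ij}=d_id_jB_{ij}$.

Fix $\mu$. Put $Z=\sum_jd_j\mu_j\ge d_{\min}$ and $g_i=Z^{-1}\sum_jB_{ij}d_j\mu_j$. Then

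$$f_i=Zd_ig_i,\qquad |g_i|\le\tfrac12,\qquad g_i-g_{i+1}\ge\eta.$$

In particular, at most one response has $|g_i|<\eta/2$. Call it exceptional. If $i_t$ is not exceptional and $j$ is listed later, then

$$|f_{i_t}|-|f_j|\ \ge\ Zd_{i_t}\Big(\frac\eta2-\frac\eta4\Big)\ \ge\ \zeta:=\frac{\eta\, d_{\min}^2}4.$$

If $f_{i_t}>0$, then $i_t$ is inverted with every better response listed later. If $f_{i_t}<0$, it is inverted with every worse response listed later. Thus $i_t$ contributes at least $\lfloor(K-t)/2\rfloor$ inversions, each with gap at least $\zeta$. No pair is counted twice. Omitting the largest contribution to allow for the exception leaves

$$\sum_{n=0}^{K-2}\lfloor n/2\rfloor=m_K.$$

Now take a family of samplers, normalize $\sum_tw_t=1$, and let $\bar\mu=\sum_tw_t\mu_t$. For IPO, $\sum_tw_t\theta(\mu_t)$ equals $A\bar\mu$ up to a constant, so the count applies.

For DPO, replace $d$ by $\sqrt\kappa\,d$ with $\kappa$ small. This replaces $A$ by $\kappa A$ and does not affect the IPO rankings. By Lemma 1(c), each $\theta(\mu_t)/(4\kappa)$ is within $\zeta/3$ of $A\mu_t$ in every coordinate, up to a constant. Their weighted average is likewise within $\zeta/3$ of $A\bar\mu$. All the counted inversions therefore persist. ∎

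### B.2 Proof of Theorem 3(i)

Write $K=2m+w$ with $w\ge2$. Let $p=m+1$, $q=m+w$ and $\mu=(1-t)e_p+te_q$, with $t$ uniform on $[0,1]$. The top $m$ responses have $f_i\ge\gamma$ and the bottom $m$ have $f_i\le-\gamma$. This gives $m^2$ correct pairs.

Each of the $w$ middle responses is correct against at least $m$ of these $2m$ responses. It is correct against all of them when $|f_i|<\gamma$, and this event has probability at least $2\gamma$. Indeed, for $p<i<q$, the affine function $t\mapsto f_i$ runs from at most $-\gamma$ to at least $\gamma$, with slope at most $1$. For the endpoints, $|f_p|\le t/2$ and $|f_q|\le(1-t)/2$.

Some $t$ therefore yields at least

$$m^2+(1+2\gamma)mw=\frac{K^2-w^2}4+\gamma w(K-w)$$

correct pairs. Taking $w=2\gamma K/(1+4\gamma)+O(1)$ gives $K^2\big(\frac14+\frac{\gamma^2}{1+4\gamma}\big)-O(K)$. Divide by $\binom K2$ and use $1+4\gamma\le3$. ∎

### B.3 Proof of Theorem 3(ii)

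**Construction.** Fix an integer $H\ge1$ and let $\delta=10^{-6}$. For $r\in[H]$, put $n_r=2^{\lfloor r/1000\rfloor}$. Shell $r$ consists of the $2n_r$ responses $(r,x)$ with $x\in\{\pm1/n_r,\pm2/n_r,\dots,\pm1\}$. Let $n=2\sum_rn_r$, so that $\log n=\Theta(H)$. Rank the responses by decreasing $\operatorname{sgn}(x)(r+|x|)$.

For $i=(r,x)$ and $j=(s,y)$, set $A_{ij}=\delta^{r+s}2^{-\min(r,s)}B_{ij}$, where

$$B_{ij}=\begin{cases}(2\operatorname{sgn}x-x)(2+y\operatorname{sgn}x),&r>s,\\ (x+x^2/4)-(y+y^2/4),&r=s,\\ -(2-|y|)(2\operatorname{sgn}y+x),&r<s.\end{cases}$$

The matrix $B$ is skew-symmetric, and its signs agree with the ranking. All entries satisfy $|B_{ij}|\le6$. Across shells $|B_{ij}|\ge1$, and within a shell $|B_{ij}|\ge1/n$ for $i\ne j$.

**Scores within a shell.** Fix $\mu$ and let $w_s=\delta^s\mu(\text{shell }s)$. Define

$$I_r=\sum_{s<r}2^{-s}w_s,\qquad M_r=2^{-r}w_r,\qquad J_r=2^{-r}\sum_{s>r}w_s,\qquad Z_r=I_r+M_r+J_r.$$

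Then $Z_r=\sum_s2^{-\min(r,s)}w_s$ is nonincreasing in $r$ and is at least $(\delta/2)^H$.

Write $f(r,x)=\delta^rq_r(x)$, so that $|q_r|\le6Z_r$. On each of the halves $x>0$ and $x<0$, the function $q_r$ is a polynomial of degree at most two, with

$$q_r'(x)=M_r(1+x/2)-T.$$

Here $T\ge I_r+J_r$ is constant on each half. In particular,

$$q_r'\le-\tfrac38Z_r\qquad\text{if }M_r\le Z_r/4.\tag{3}$$

We claim that for $0<z\le1$,

$$\#\{(r,x):|q_r(x)|<zZ_r\}\le24\sqrt z\,n_r+4.\tag{4}$$

Consider the set of real $x$ in one half with $|q_r(x)|<zZ_r$. If $M_r\le Z_r/4$, it is an interval of length at most $16z/3$, by (3). Otherwise the leading coefficient of $q_r$ exceeds $Z_r/16$, so the set consists of at most two intervals of total length at most $2\sqrt{32z}$. Both lengths are at most $12\sqrt z$. Counting grid points in both halves gives (4).

**All but twelve shells are of two kinds.** Let $t$ be the first index with $I_t+M_t>J_t/48$. It exists because $J_H=0$. Call the shells $r<t$ *inner* and the shells $r\ge t+12$ *outer*. An outer shell satisfies

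$$M_r+J_r\le2^{-12}J_t\le48\cdot2^{-12}(I_t+M_t)\le I_r/48.$$

In $q_r(x)$, the terms from shells $s<r$ all have the sign of $x$. So in an outer shell,

$$|q_r(x)|\ge I_r-6(M_r+J_r)\ge Z_r/2.\tag{5}$$

**Inversions within shells.** Inequality (3) applies to every inner or outer shell. All $n_r^2-n_r$ pairs that lie in the same half of such a shell are inverted.

An inner shell has more inversions. The contribution to $q_r$ from shells $s>r$ is affine on all of $[-1,1]$, with slope at most $-J_r$. Hence, for $x\ge\frac12$ and $x'<0$,

$$q_r(x')-q_r(x)\ge J_r/2-12(I_r+M_r)\ge J_r/4\ge Z_r/5.$$

This gives at least $n_r^2/2$ further inversions in each inner shell.

**Inversions across shells.** Let $r<s$, and suppose that $|q_r(x)|\ge12\delta^{s-r}Z_r$. Then $|f(r,x)|\ge12\delta^sZ_r$, while $|f(s,y)|\le6\delta^sZ_r$ for all $y$. So $(r,x)$ is placed above all of shell $s$ or below all of it, which gives $n_s$ inversions.

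By (5), the supposition always holds when shell $r$ is outer. For any other shell, use (4) and $n_s\le2^{s-r}n_r$. Relative to the full count $\sum_{s>r}2n_rn_s$, the number of inversions lost is at most

$$\sum_{s>r}\big(84\,\delta^{(s-r)/2}n_r+4\big)n_s\ \le\ 84n_r^2\sum_{k\ge1}(2\sqrt\delta)^k+2n\ \le\ \frac{n_r^2}4+2n.$$

**Total.** Since $\sum_rn_r^2+2\sum_{r<s}n_rn_s=n^2/4$, we have found at least

$$\frac{n^2}4-\frac n2-2nH+\frac14\sum_{r<t}n_r^2-\frac54\sum_{t\le r<t+12}n_r^2$$

inversions. The last term has absolute value at most $60n_t^2$. If $t\le1000$, this is at most $240$. If $t>1000$, the $1000$ shells before $t$ have $n_r\ge n_t/2$, so $\frac14\sum_{r<t}n_r^2\ge62n_t^2$. In both cases there are at least $n^2/4-O(n\log n)$ inversions.

**Passing to $K$ responses.** Let $\gamma_H=(\delta^2/2)^H/(15n)$. Every inversion counted above has a gap of at least $3\gamma_H$ in $f$, and the margin of $A$ is at least $\gamma_H$.

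For $K\ge n^2$, replace each response by a class of at least $\lfloor K/n\rfloor$ copies. Keep the entries between classes, and order each class transitively with entries $\pm\gamma_H$. Under any sampler, the Borda score of a copy is within $\gamma_H$ of that of its original under the induced distribution on classes. Each counted inversion therefore becomes an inversion of all pairs between two classes. The inverted fraction is at least $\frac12-O(\log n/n)$.

For small $\gamma$, take the largest $H$ with $\gamma_H\ge\gamma$. Both $\log n$ and $\log(1/\gamma_H)$ are $\Theta(H)$, so $\log n/n=O(\gamma^c)$ for an absolute $c>0$. Enlarging $C$ makes the claim trivial for the remaining values of $\gamma$. ∎

## Appendix C. Omitted Proofs in Section 4

### C.1 Proof of Theorem 4

**Construction.** Let $\varepsilon=1/20$ and $\eta=1/240$. Let $\phi$ be the odd, $5$-periodic function on $\mathbb Z$ with

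$$(\phi(0),\dots,\phi(4))=(0,3,1,-1,-3).$$

We will use that $|\phi|\le3$, that $\phi(1)=3$, and that $\phi(k+1)-\phi(k)\ge-2$ for all $k$.

Split the responses into classes $p^+,p^-$ for $p\in[2400]$, each of size at least $\lfloor K/4800\rfloor$. On classes, define $A^0(u,v)=x(u)-x(v)+M(u,v)+E(u,v)$, where

$$x(p^+)=-2p,\qquad x(p^-)=-2p+1-\eta,\qquad M(p^+,p^-)=1=-M(p^-,p^+),$$

$$E(p^+,q^+)=-\varepsilon\phi(p-q),\qquad E(p^-,q^-)=\varepsilon\phi(p-q).$$

All other entries of $M$ and $E$ are zero. Then $A^0$ is skew-symmetric and $A^0(p^+,p^-)=\eta$. For $p<q$, each entry from a class $p^\pm$ to a class $q^\pm$ is at least $1-3\varepsilon$. So $A^0$ is strictly transitive, with order $1^+,1^-,2^+,2^-,\dots$

Extend $A^0$ to responses, ordering each class transitively with entries $\pm\eta$. Multiply by a small $\kappa>0$ to obtain $A$. Let $W$ be a design of rank at most two. By Lemma 1(c), for either loss a positive multiple $\theta$ of the solution is the IPO solution under $W$ for a skew-symmetric $A'$ with

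$$|A'_{ij}-A^0(u,v)|\le2\eta\qquad(i\in u,\ j\in v).$$

We show that for some $p$, all pairs between $p^+$ and $p^-$ are inverted.

**A property of rank-two designs.** The rows of $W$, normalized to sum to one, lie on a line. Let $\mu$ and $\nu$ be the extreme ones, so that row $i$ is $\lambda_i\mu+(1-\lambda_i)\nu$ with $\lambda_i\in[0,1]$. Equation (1) becomes

$$\theta_i=\lambda_ia_i+(1-\lambda_i)b_i,\qquad a=A'\mu+(\mu^\top\theta)\mathbf 1,\quad b=A'\nu+(\nu^\top\theta)\mathbf 1.\tag{6}$$

We claim that $a_i>b_i$ cannot hold for all $i$. Suppose it does. Then $\mu\ne\nu$ and $\theta\le a$. Since $\mu^\top(a-\theta)=\mu^\top A'\mu=0$, we get $\lambda_i=1$ on the support of $\mu$. No edge of $W$ then leaves this support, so by connectedness it is all of $[K]$. Every normalized row now equals $\mu$, contradicting $\mu\ne\nu$. The same claim holds with $a$ and $b$ exchanged.

**Resolving the near-ties separates $a$ from $b$.** Write $\mu(v)$ for the mass of class $v$. There are constants $c_1,c_2$ such that, with

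$$\bar a(u)=c_1+\sum_vE(u,v)\mu(v),\qquad\bar b(u)=c_2+\sum_vE(u,v)\nu(v),$$

every $i\in p^\pm$ satisfies

$$\big|a_i-[x(p^\pm)+\bar a(p^\pm)\pm\mu(p^\mp)]\big|\le2\eta,\qquad\big|b_i-[x(p^\pm)+\bar b(p^\pm)\pm\nu(p^\mp)]\big|\le2\eta.\tag{7}$$

By symmetry, assume $c_1\ge c_2$. The values $\bar a(p^\pm)$ and $\bar b(p^\pm)$ depend on $p$ only modulo $5$. We extend them, and $E$, periodically to all integers $p$.

Suppose that for every $p$, some $i\in p^+$ and $j\in p^-$ have $\theta_i\ge\theta_j$. Each residue modulo $5$ contains $480$ indices. One of them therefore has $(\mu+\nu)(p^+\cup p^-)\le\eta$. For that index, (6) and (7) give

$$\max\{\bar a(p^+),\bar b(p^+)\}-\min\{\bar a(p^-),\bar b(p^-)\}\ge1-7\eta.$$

By periodicity this holds for all $p$. Since $|E|\le3\varepsilon$, it follows that $c_1-c_2\ge1-7\eta-6\varepsilon>6\varepsilon$. Hence $\bar a>\bar b$ on every class, and

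$$\bar a(p^+)-\bar b(p^-)\ge1-7\eta\qquad\text{for all }p.\tag{8}$$

Fix $p$ and put $q=p+1$. For the class $u=p^+$, let $m=\nu(p^-)$. The properties of $\phi$ give

$$\bar a(p^+)-\bar a(q^+)\ge-2\varepsilon,\qquad\bar b(q^-)-\bar b(p^+)\ge3\varepsilon m-3\varepsilon(1-m).$$

The second bound holds because $E(q^-,v)-E(p^+,v)$ equals $3\varepsilon$ at $v=p^-$ and is at least $-3\varepsilon$ for every $v$.

For the class $u=p^-$, let $m=\mu(p^+)$. Here $E(p^-,v)-E(q^+,v)$ equals $3\varepsilon$ at $v=p^+$ and is at least $-3\varepsilon$ for every $v$. So

$$\bar a(p^-)-\bar a(q^+)\ge3\varepsilon m-3\varepsilon(1-m),\qquad\bar b(q^-)-\bar b(p^-)\ge-2\varepsilon.$$

In either case, adding the two bounds to (8) at index $q$ yields

$$\bar a(u)-\bar b(u)\ge1-7\eta+\varepsilon-6\varepsilon(1-m).$$

By (7), every $i\in u$ then satisfies

$$a_i-b_i\ge\bar a(u)-\bar b(u)-m-4\eta\ge\varepsilon-11\eta+(1-6\varepsilon)(1-m)>0.$$

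Thus $a_i>b_i$ for all responses, which we showed to be impossible. ∎

### C.2 Proof of Theorem 5

Label the responses so that $j\rhd k$ implies $j<k$. Choose $\delta>0$ such that $\psi(\delta K)<A_{jk}$ whenever $j\rhd k$. Let $\Omega=\{(j,k):j\rhd k\text{ or }j=k\}$.

**An equilibrium over pairs.** For a distribution $\omega$ on $\Omega$, let $\mu_\omega$ and $\nu_\omega$ be its first and second marginals. Define

$$F(\omega)_{jk}=\theta_k(\nu_\omega)-\theta_j(\mu_\omega)+\delta(k-j),\qquad(j,k)\in\Omega.$$

By Lemma 1(b), $F$ is continuous. Apply Brouwer's theorem to the map that sends $\omega$ to the Euclidean projection of $\omega+F(\omega)$ onto the simplex over $\Omega$. A fixed point satisfies $\langle F(\omega),\omega'-\omega\rangle\le0$ for all distributions $\omega'$. So it is supported on the largest coordinates of $F(\omega)$.

Fix such an $\omega$. Let $\mu,\nu$ be its marginals, with supports $S,T$. Put $a=\theta(\mu)$ and $b=\theta(\nu)-(\max_{\Omega} F(\omega))\mathbf 1$. Then

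$$b_k+\delta k\le a_j+\delta j\quad\text{on }\Omega,\qquad\text{with equality on }\operatorname{supp}\omega.\tag{9}$$

**The target scores.** Define

$$h_i=\min_{j:\,(j,i)\in\Omega}(a_j+\delta j)-\delta i.$$

Reflexivity of $\Omega$ gives $h\le a$, and (9) gives $h\ge b$. By transitivity of $\Omega$, every $(j,k)\in\Omega$ then satisfies

$$a_j+\delta j\ \ge\ h_j+\delta j\ \ge\ h_k+\delta k\ \ge\ b_k+\delta k.\tag{10}$$

In particular, $h_j>h_k$ whenever $j\rhd k$. On $\operatorname{supp}\omega$, all of (10) holds with equality. Thus $h=a$ on $S$ and $h=b$ on $T$.

Let $R=R(h)$. We have $R(a)\mu=R(b)\nu=0$, and $\psi$ is increasing. It follows that

$$R\mu\ge0\ \text{ with equality on }S,\qquad R\nu\le0\ \text{ with equality on }T.\tag{11}$$

**The design.** Fix $(j,k)\in\operatorname{supp}\omega$, so that $j\in S$ and $k\in T$. For each $i\notin S\cup T$, use (11) to choose $\xi_i,\zeta_i\ge0$ with

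$$\xi_i+\zeta_i=1,\qquad\xi_i(R\mu)_i+\zeta_i(R\nu)_i=0.\tag{12}$$

On $S\cup T$, set $\xi=\zeta=0$, except that $\xi_k=1$.

If $S\cap T\ne\emptyset$, set $w=0$. Otherwise $j\rhd k$, and equality in (10) gives $R_{jk}=A_{jk}-\psi(\delta(k-j))>0$. In that case set

$$w=\xi^\top R\mu/R_{jk}\ \ge0.$$

For $\varepsilon>0$, define

$$W^\varepsilon=(\mu+\varepsilon\xi)(\mu+\varepsilon\xi)^\top+(\nu+\varepsilon\zeta)(\nu+\varepsilon\zeta)^\top+\varepsilon w(e_j+e_k)(e_j+e_k)^\top.$$

Expand it as $W^\varepsilon=W_0+\varepsilon W_1+\varepsilon^2W_2$. The graph of $W_0+W_1$ is connected: $S$ and $T$ are cliques, $k$ is joined to $S$, and every other response is joined to $S$ or $T$. So $W^\varepsilon$ is a design. We show that its solution tends to the centered version of $h$.

**The limit.** Write $L_r=L_{W_r}$. By (11), $\nabla L_0(h)=0$. By strict convexity of $\Psi$, the minimizers of $L_0$ form the set $h+V$, where $V$ is the space of vectors that are constant on $S$ and constant on $T$.

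Next we check that $\nabla L_1(h)$ is orthogonal to $V$. This space is spanned by $\mathbf 1$, the vectors $e_i$ for $i\notin S\cup T$, and, when $S\cap T=\emptyset$, the indicator of $S$. Orthogonality to $\mathbf 1$ is shift invariance. Orthogonality to the $e_i$ is (12). When $S\cap T=\emptyset$,

$$\sum_{i\in S}\sum_l(W_1)_{il}R_{il}=\mu^\top R\xi+wR_{jk}=0.$$

So $h$ minimizes $L_1$ on $h+V$. It is the only minimizer up to constants, because $L_0$ is constant on $h+V$ and $L_0+L_1$ is strictly convex modulo constants.

The solutions $\theta^\varepsilon$ under $W^\varepsilon$ are bounded by Lemma 1(a). Optimality of $\theta^\varepsilon$ gives

$$\big[L_0(\theta^\varepsilon)-L_0(h)\big]+\varepsilon\big[L_1(\theta^\varepsilon)-L_1(h)\big]\le O(\varepsilon^2).$$

The first bracket is nonnegative. Hence any limit point $\bar\theta$ as $\varepsilon\to0$ satisfies $L_0(\bar\theta)=L_0(h)$ and $L_1(\bar\theta)\le L_1(h)$. It therefore equals $h$ up to a constant.

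Thus, for small $\varepsilon$, the solution respects $\rhd$ strictly. By Lemma 1(a), it still does after the three vectors and the weight $w$ are perturbed slightly to be positive. Normalizing the vectors gives three samplers with positive weights. ∎
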